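# Noisy Rows Beat True Rows: Optimal Row Subset Selection on Turnstile Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small-space turnstile algorithm for row subset selection cannot return its rows exactly. Mahabadi, Razenshteyn, Woodruff and Zhou therefore return $k$ *noisy rows*, each accurate to within an $\epsilon$ fraction of its distance from the earlier ones, with approximation ratio $16(k+1)!$. With $k$ true rows, no ratio below $k+1$ is possible. We ask how well the best $k$ noisy rows can do, and show that noise removes the dependence on $k$.

Every matrix has $k$ noisy rows with ratio $\min\{k+1,\sqrt2/\epsilon\}$, and this is optimal up to a constant factor. For every ratio $\rho$ that exceeds this threshold by a large enough constant factor, we give a one-pass turnstile algorithm. For $n\times d$ matrices with $n$ and $d$ large compared with $k/\epsilon$, it uses $\tilde O(dk+dk/(\epsilon^2\rho))$ bits, and we prove a matching lower bound. We also obtain ratios independent of $k$ for $\ell_p$ subspace approximation and projective clustering. The main tool is a dimension-free inequality for true rows: some $k$ rows of $A$ always have squared error at most $\sqrt2\,\|A\|_F\|A-A_k\|_F$.

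## 1 Introduction

Row subset selection summarizes a matrix $A\in\mathbb R^{n\times d}$ by $k$ of its rows. Let $P$ project orthogonally to the span of the summary, and let $A_k$ be the best rank-$k$ approximation of $A$. The summary has *ratio* $\rho$ if
$$\|AP\|_F^2\le\rho\,\|A-A_k\|_F^2 .$$
Unlike a singular vector, each vector of such a summary stands for an identifiable data point.

In a turnstile stream the entries of $A$ receive additive updates, and a late update can make any row indispensable. Exact rows are then out of reach. The adaptive sampler of Mahabadi, Razenshteyn, Woodruff and Zhou [MRWZ20] returns the following substitute.

**Definition 1.1 (Noisy rows).** Let $s_1,\dots,s_h$ be distinct indices and $r_1,\dots,r_h$ pairwise orthogonal vectors. Let $P_j$ project orthogonally to $r_1,\dots,r_j$, with $P_0=I$. The vectors are *$\epsilon$-noisy rows* of $A$ if
$$\|r_j-A_{s_j}P_{j-1}\|\le\epsilon\,\|A_{s_j}P_{j-1}\|\qquad\text{for all } j .$$

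The noise is measured against the residual of a row, which may be far smaller than the row itself. Distinctness is essential: if one index could be repeated, any subspace containing a nonzero row could be assembled out of noise.

In [MRWZ20] the noise is an error to be controlled, and noisy rows are analyzed by comparison with true rows. We treat it as a resource.

> *What is the best ratio attainable by $k$ $\epsilon$-noisy rows, and how much space does it take to attain it on a stream?*

### 1.1 Our Contributions

**Row subset selection.** For $k$ true rows the optimal ratio is $k+1$ [DRVW06]. Efficient methods attaining it include [Osi23, CK24]; see [EKN26] for a recent survey. With $r$ additional rows, [GS12] obtain $(k+r+1)/(r+1)$, which is constant only when $r=\Omega(k)$. We show that constant noise gives a constant ratio with no additional rows.

**Theorem 1.2.** *Let $k\ge1$ and $\epsilon\in(0,1)$. Every matrix has at most $k$ $\epsilon$-noisy rows with ratio $\min\{k+1,\sqrt2/\epsilon\}$. For some matrix, no $k$ or fewer $\epsilon$-noisy rows have ratio below $\frac14\min\{k+1,\frac1{5\epsilon}\}$. (See Theorems 2.3 and 5.1.)*

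The proof rests on an inequality for true rows that we have not seen stated before.

**Theorem 1.3.** *Every matrix $A$ has at most $k$ rows for which*
$$\|AP\|_F^2\le\sqrt{\|A\|_F^4-\|A_k\|_F^4}\le\sqrt2\,\|A\|_F\|A-A_k\|_F .$$
*(See Corollary 2.2.)*

The closest analogue we know is the square-root bound for greedy reduced bases in [DPW13], which concerns the maximum distance and uses $2k$ vectors.

**Turnstile streams.** The ratio stated in [MRWZ20] is $16(k+1)!$, with inverse-polynomial noise and $\mathrm{poly}(d,k,\log n)$ space. Low-rank sketches [CW09] have much better ratios, but their output vectors need not resemble any row. We attain the offline ratio, up to a constant, in one pass. We also determine how space trades against noise and ratio.

**Theorem 1.4.** *There is a constant $C$ with the following property. For every $\rho\ge C\min\{k,1/\epsilon\}$, a one-pass turnstile algorithm outputs, with probability $9/10$, at most $k$ $\epsilon$-noisy rows with ratio $\rho$, together with their indices. It uses*
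$$\tilde O\left(\Big(d+\frac{k^2}{\epsilon^2}\Big)\Big(k+\frac{k}{\epsilon^2\rho}\Big)\right)$$
*bits. Conversely, if $d\ge Ck\log n$, every such algorithm needs $\Omega\big(d\cdot\min\{n,\;k+\frac k{\epsilon^2\rho}\}\big)$ bits. (See Theorems 4.1 and 5.3.)*

The bounds agree up to logarithmic factors once $d\ge k^2/\epsilon^2+Ck\log n$. In this range the optimal ratio $O(1/\epsilon)$, for $k\ge1/\epsilon$, costs $\tilde\Theta(dk/\epsilon)$ bits. At every inverse-polynomial noise level we get ratio $O(k)$ in $\mathrm{poly}(d,k,\log n)$ space. As in [MRWZ20], the noise is a linear combination of rows of $A$. We do not claim that the term $k^2/\epsilon^2$ is optimal.

**Subspace approximation and projective clustering.** Here the cost of a subspace, or of a union of subspaces, is the $\ell_p$ norm of the distances from the rows to it. The guarantees for $k$ rows in [SV12, DV07, MRWZ20] all grow with $k$.

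**Theorem 1.5.** *For every $p\ge1$, some $k$ or fewer $\epsilon$-noisy rows give a $2^{1/4}\epsilon^{-\max\{1/2,\,1-1/p\}}$-approximation to $\ell_p$ subspace approximation. The same holds for projective clustering, with $k$ noisy rows per subspace. For $k\ge C\epsilon^{-4/3}$, a factor $\Omega(\epsilon^{-\max\{1/3,\,1-1/p\}})$ is necessary. (See Theorems 4.2, 5.1 and 5.2.)*

The exponent is therefore tight for every $p\ge2$, while a gap remains for $p<2$. Theorem 1.5 is an offline statement. Our streaming algorithm is for row subset selection, the case $p=2$.

### 1.2 Techniques

**Snapping.** Fix an optimal subspace $H$. If the residual of a row makes an angle of sine at most $\epsilon$ with $H$, then its projection onto $H$ is a valid noisy row. Selecting it loses nothing, because the summary stays inside $H$. We call this *snapping*. When no row can be snapped, every residual is at most $1/\epsilon$ times its distance to $H$. This already gives ratio $1/\epsilon^2$.

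**A square-root potential.** We spend the remaining selections on true rows, and Theorem 1.3 turns $1/\epsilon^2$ into $\sqrt2/\epsilon$. To prove that theorem, we repeatedly select the row at the smallest angle to the top singular subspace. Rotating an optimal subspace toward such a row is an idea of [SV12, DV07], where a step can lose a constant factor. We show that the quantity $\|A\|_F^4-\|A_k\|_F^4$ never increases.

**Noisy core-sets.** On a stream we recover a weighted sample of $\tilde O(k)$ approximate rows and run the offline procedure on it. The ingredients are low-rank sketches [CW09], projection-cost preserving sampling [CEMMP15, CMM17], and precision sampling with post-processed sketches [AKO11, MRWZ20]. Turnstile sampling of perturbed rows by leverage scores appears in [MO24].

We need an error bound for *each* sampled row after *every* possible projection. To get it, we split rows into a head of dimension $O(k)$ and a tail. Only the head needs high accuracy, and its cost does not depend on $d$.

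**Paper Organization.** Section 2 gives the offline procedure and Section 3 the core-set. Section 4 contains the applications and Section 5 the lower bounds.

### 1.3 Preliminaries

Vectors in $\mathbb R^d$ are row vectors. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Pi_H$ for the orthogonal projector onto $H$, and $\Delta_A=\|A-A_k\|_F^2$. An orthogonal projector $P$ is *admissible* if its kernel has dimension at most $k$. Thus $\Delta_A$ is the minimum of $\|AP\|_F^2$ over admissible $P$.

In streaming statements $k\le d\le n$ and updates are integers. The number of updates, their magnitudes, $\rho$ and $1/\epsilon$ are at most $\mathrm{poly}(n)$, and $\tilde O$ hides powers of $\log n$. Space counts everything kept while the stream is read, including random seeds. Post-processing uses exact real arithmetic.

**Fact 1.6 (Sign sketches [CW09]).** *For every $r$, let $S$ be a suitably scaled sign matrix with $O(r)$ rows and $O(r)$-wise independent entries. For fixed matrices $X$ and $Y$ with $\operatorname{rank}X\le r$, the following hold together with probability $0.99$:*

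1. *$\|SXv\|^2=(1\pm\frac12)\|Xv\|^2$ for all $v$;*
2. *$\|SY\|_F^2=(1\pm\frac12)\|Y\|_F^2$;*
3. *$\|X(SX)^\dagger SY-Y\|_F\le2\min_V\|XV-Y\|_F$.*

We also use the row version of CountSketch [CCF04, MRWZ20].

**Fact 1.7.** *There is a sketch storing $O(b\log n)$ signed sums of rows of $X$ with the following property. Given a matrix $L$ independent of the sketch, it returns vectors $x_i$ in the row span of $X$ such that, with high probability, $\|(x_i-X_i)L\|\le9\|XL\|_F/\sqrt b$ for all $i$.*

*Proof.* Hash the rows into $b$ buckets, with pairwise independent hash values and signs. The signed bucket of row $i$ has expected squared error at most $\|XL\|_F^2/b$ in the seminorm $x\mapsto\|xL\|$. Among $O(\log n)$ repetitions, with high probability more than two thirds have error at most $3\|XL\|_F/\sqrt b$. Return the estimate whose median distance to the others is smallest. ∎

## 2 Selecting Noisy Rows

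### 2.1 A Potential for True Rows

For a matrix $R$ and an integer $\ell\ge0$, let $F=\|R\|_F^2$, let $W$ be the sum of the $\ell$ largest squared singular values, and let $t=F-W$. Define
$$\Phi_\ell(R)=\min\Big\{(\ell+1)\,t,\ \sqrt{F^2-W^2}\Big\}.$$
Since $F^2-W^2=t^2+2tW\le2tF$, we have
$$\Phi_0(R)=F,\qquad\Phi_\ell(R)\le\min\{(\ell+1)t,\sqrt{2tF}\}.\tag{1}$$
Deleting rows increases no singular value. It therefore increases neither $t$ nor $W$, and hence does not increase $\Phi_\ell$.

To *pivot* on a nonzero row is to project all rows orthogonally to it.

**Lemma 2.1.** *If $R\ne0$ and $\ell\ge1$, then pivoting on some nonzero row gives a matrix $R'$ with $\Phi_{\ell-1}(R')\le\Phi_\ell(R)$.*

*Proof.* Write $F',W',t'$ for the quantities attached to $R'$ and $\ell-1$. If $t=0$, any pivot lowers the rank and gives $t'=0$. Assume $t>0$. We find a suitable pivot for each term of the minimum.

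*The second term.* Let $H$ be the top $\ell$-dimensional right singular subspace. Since $\sum_i\|R_i\Pi_H\|^2=W$, some nonzero row has a unit direction $a$ with
$$c:=\|a\Pi_H\|^2\ge W/F .$$
Pivot on this row. Put $u=a\Pi_H/\sqrt c$ and $x=\|Ru^\top\|^2\le W$.

The subspace $H$ is invariant under $R^\top R$, so $\|Ra^\top\|^2\ge cx$, and $F'\le F-cx$. The subspace $H\cap u^\perp$ has dimension $\ell-1$ and is orthogonal to $a$. The matrices $R'$ and $R$ agree on it, so $W'\ge W-x\ge0$. Therefore
$$F'^2-W'^2\le(F-cx)^2-(W-x)^2=F^2-W^2-2x(cF-W)-(1-c^2)x^2\le F^2-W^2 .$$

*The first term.* This is the step of [Osi23]. Write $R=UC+T$, where $U$ holds the top $\ell$ left singular vectors, $U^\top T=0$ and $\|T\|_F^2=t$. Since $\sum_i\|U_i\|^2=\ell$, some $i$ has $U_i\ne0$ and $\|T_i\|^2/\|U_i\|^2\le t/\ell$. For this index $R_i\neq0$. With $g=UU_i^\top/\|U_i\|^2$,
$$R-gR_i=U\Big(I-\frac{U_i^\top U_i}{\|U_i\|^2}\Big)C+(T-gT_i).$$
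The first summand has rank at most $\ell-1$. Because $g^\top T=0$, the second has squared norm $t+\|T_i\|^2/\|U_i\|^2$. Projecting orthogonally to $R_i$ turns the left side into $R'$. Hence $t'\le(1+1/\ell)t$, that is, $\ell t'\le(\ell+1)t$. ∎

Iterate the lemma until $\ell=0$ or the matrix vanishes. A pivot row becomes zero, so it is never selected twice. This gives the following corollary, and with it Theorem 1.3.

**Corollary 2.2.** *Some $\ell$ or fewer pivots, on distinct rows, reduce the squared Frobenius norm of $R$ to at most $\Phi_\ell(R)$.*

### 2.2 Algorithm Description

The input is $A$, a subspace $H$ of dimension at most $k$, and weights $\omega_i\ge0$. Put $z_i=\operatorname{dist}(A_i,H)$. Throughout, $Z$ is the span of the vectors selected so far, and $P=I-\Pi_Z$.

> **Algorithm 1: Snap and pivot**
>
> 1. While some unused row has $A_iP\ne0$ and $z_i\le\epsilon\|A_iP\|$, *snap* it: select the index $i$ with the vector $A_i(\Pi_H-\Pi_Z)$.
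> 2. Let $\ell=k-\dim Z$, and let $R$ consist of the rows $\sqrt{\omega_i}A_iP$ with $i$ unused. Select in order the rows given by Corollary 2.2, each with its exact current residual $A_iP$.

### 2.3 Analysis

During the first stage $Z\subseteq H$. A snapped vector is orthogonal to $Z$, and it differs from $A_iP$ by $A_i(I-\Pi_H)$, which has norm $z_i$. It is therefore a valid noisy row, and it is nonzero because $\epsilon<1$. So each snap raises $\dim Z$, and there are at most $k$ snaps. After row $i$ is snapped, $A_i\Pi_H\in Z$, and its residual has norm at most $z_i$ from then on.

**Theorem 2.3.** *Algorithm 1 returns at most $k$ $\epsilon$-noisy rows. The distances $e_i$ from the rows of $A$ to their span satisfy $e_i\le z_i/\epsilon$ for all $i$, and*
$$\sum_i\omega_ie_i^2\le\min\{k+1,\sqrt2/\epsilon\}\sum_i\omega_iz_i^2 .$$

*Proof.* Snapped rows have $e_i\le z_i$. When the first stage ends, each unused row has $\|A_iP\|\le z_i/\epsilon$. This proves the pointwise bound.

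Let $\tau$ be the sum of $\omega_iz_i^2$ over the unused rows, so that $\|R\|_F^2\le\tau/\epsilon^2$. The subspace $H\cap Z^\perp$ has dimension at most $\ell$, and $A_iP$ is at distance $z_i$ from it. Thus $t\le\tau$, and (1) gives $\Phi_\ell(R)\le\min\{k+1,\sqrt2/\epsilon\}\tau$. Apply Corollary 2.2. The second stage uses no noise and selects only unused indices. ∎

Unit weights and the top singular subspace give the upper bound of Theorem 1.2.

On a stream we will know the rows only approximately, so we must avoid selecting a row whose residual is very small. The next lemma shows that this costs a constant factor.

**Lemma 2.4.** *Let $B$ have at most $m$ rows. Let $\eta\in(0,1)$, $\rho'\ge4\min\{k+1,2/\eta\}$ and $\theta=\min\{1,\eta^2\rho'\}$. One can compute at most $k$ $\eta$-noisy rows of $B$, lying in its row span and with ratio $\rho'$, such that every selection satisfies*
$$\|B_{s_j}P_{j-1}\|^2\ge\frac{\theta}{6m}\max\Big\{\|BP_{j-1}\|_F^2,\ \frac{\Delta_B}{\eta^2}\Big\}.\tag{2}$$

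*Proof.* Let $H$ be the row span of $B_k$ and $z_i=\operatorname{dist}(B_i,H)$, so that $\sum_iz_i^2=\Delta_B$. Let $F$ be the total squared residual of the unused rows.

*Snapping.* While $F>2\Delta_B/\eta^2$, the sum of $\eta^2\|B_iP\|^2-z_i^2$ over unused rows is at least $\eta^2F/2$. Some term is at least $\eta^2F/(2m)$. That row has $z_i\le\eta\|B_iP\|$ and $\|B_iP\|^2\ge F/(2m)$, and we snap it. Since $\|BP\|_F^2\le F+\Delta_B\le\frac32F$, inequality (2) holds.

When this stage ends, $\|BP\|_F^2\le3\Delta_B/\eta^2$. By (1), the matrix $R$ of unused residuals has
$$\Phi_\ell(R)\le\min\{k+1,2/\eta\}\Delta_B\le\rho'\Delta_B/4 .$$

*Pivoting.* Before each pivot, permanently delete from $R$ every row of squared norm at most $\rho'\Delta_B/(2m)$. Then pivot as in Lemma 2.1 and decrease $\ell$. Stop when $\ell=0$ or no row remains. Neither operation increases the potential. Each pivot has squared norm above $\rho'\Delta_B/(2m)$, which implies (2).

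The final cost is at most $\Delta_B$ on snapped rows, $\rho'\Delta_B/2$ on deleted rows, and $\rho'\Delta_B/4$ on the rest. The sum is at most $\rho'\Delta_B$. ∎

## 3 Noisy Core-sets on Turnstile Streams

In this section we prove the following guarantee.

**Theorem 3.1.** *There are constants $c_0>0$ and $C_0\ge1$ with the following property. Let $\beta\le c_0$ and $\eta\le1$ be at least $1/\mathrm{poly}(n)$. A linear sketch of $\tilde O((dk+k^3/\eta^2)/\beta^2)$ bits yields, with probability $9/10$, a set $J$ of at most $m=O(k\log n)$ indices, weights $w_i>0$, and a matrix $B$ with rows $B_i$, $i\in J$, in the row span of $A$. For every admissible $P$ and every $i\in J$,*
$$C_0^{-1}\|AP\|_F^2\le\|BP\|_F^2\le C_0\|AP\|_F^2,\tag{3}$$
$$\|(B_i-w_iA_i)P\|\le\frac{\beta}{\sqrt m}\Big(\eta\|AP\|_F+\sqrt{\Delta_A}\Big).\tag{4}$$

### 3.1 Algorithm Description

Let $G^\top$ be a sign sketch from Fact 1.6 with $r=k$, so that $G$ has $k'=O(k)$ columns. Let $S$ and $S'$ be sign sketches with $r=k'$. Set
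$$K=\Theta(\log n),\qquad m=\Theta(Kk),\qquad b_1=\Theta\Big(\frac{mk\log n}{\beta^2\eta^2}\Big),\qquad b_2=\Theta\Big(\frac{m\log n}{\beta^2}\Big),$$
with sufficiently large constants chosen in this order.

Let $N\in[n,2n]$ be a power of two. Let $u_1,\dots,u_n$ be $O(\log n)$-wise independent and uniform on $\{1/N,2/N,\dots,1\}$. Let $D$ be diagonal with $D_{ii}=\lceil u_i^{-1/2}\rceil$. All the sketches and the vector $u$ use independent randomness.

> **Algorithm 2: Noisy core-set**
>
> *Streaming stage.* Maintain $SA$ and $S'A$. Maintain the sketch of Fact 1.7 for $DAG$ with $b=b_1$, and for $DA$ with $b=b_2$.
>
> *Post-processing stage.*
>
> 1. Compute $Y=(SAG)^\dagger SA$. Compute $M$ such that the columns of $S'AGM$ are an orthonormal basis of the column span of $S'AG$.
> 2. Define implicitly $U=AGM$ and $T=A(I-GY)$. Compute $\hat t=\|S'T\|_F^2$.
> 3. Query the sketch of $DAG$ with $L=M$, and divide by $D_{ii}$, to get an estimate $\hat h_i$ of $A_iG$.
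> 4. Query the sketch of $DA$ with $L=I-GY$, and multiply by $L/D_{ii}$, to get an estimate $\hat T_i$ of $T_i$.
> 5. Let $\hat\mu_i=K\big(\|\hat h_iM\|^2+k\|\hat T_i\|^2/\hat t+1/n\big)$ and $J=\{i:u_i\le\hat\mu_i\}$.
> 6. For $i\in J$, return $w_i=\min\{1,\hat\mu_i\}^{-1/2}$ and $B_i=w_i(\hat h_iY+\hat T_i)$.

If $T=0$, then every $\hat T_i$ is zero, and terms with denominator $\hat t$ are omitted.

After removing scaling factors, all counters are $O(\log n)$-bit integers. There are $O(dk+(b_1k+b_2d)\log n)$ of them, and the seeds take $\tilde O(k)$ bits. This is the space claimed in Theorem 3.1.

### 3.2 Analysis

Fact 1.6(3), applied to $A_k^\top$ and $A^\top$, gives $\min_V\|AGV-A\|_F\le2\sqrt{\Delta_A}$. Apply Fact 1.6 next to $S$ and then to $S'$. With probability $0.97$, the matrices $U$ and $AG$ have the same column span, and
$$t:=\|T\|_F^2\le16\Delta_A,\qquad\hat t=(1\pm\tfrac12)t,\qquad\tfrac23I\preceq U^\top U\preceq2I .$$
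Fix $G,S,S'$ with these properties. For admissible $P$,
$$\|AGYP\|_F\le\|AP\|_F+\|T\|_F\le5\|AP\|_F.\tag{5}$$

Define the scores $\lambda_i=\|U_i\|^2+k\|T_i\|^2/\hat t$, which sum to $O(k)$. We first show that sampling by the exact scores preserves all costs. The argument follows [CEMMP15].

**Lemma 3.2.** *Keep the rows $O(\log n)$-wise independently, with positive probabilities $\pi_i\ge\min\{1,K\lambda_i/8\}$. With probability $0.99$, every admissible $P$ satisfies*
$$\sum_{i\text{ kept}}\|A_iP\|^2/\pi_i=(1\pm\tfrac12)\|AP\|_F^2 .$$

*Proof.* Let $E$ be diagonal with $E_{ii}=\mathbf 1[i\text{ kept}]/\pi_i-1$. Write $AGY=UX$, so that $A=UX+T$. By (5), $\|XP\|_F\le7\|AP\|_F$. Since $\|I-P\|_F\le\sqrt k$, the error $|\operatorname{tr}(PA^\top EAP)|$ is at most
$$\|U^\top EU\|\,\|XP\|_F^2+2\|U^\top ET\|_F\|XP\|_F+|\operatorname{tr}(T^\top ET)|+\sqrt k\,\|T^\top ET\|_F.\tag{6}$$

Rows with $\pi_i=1$ or $\lambda_i=0$ contribute nothing. For the other rows, $E_{ii}$ is centered, and both its magnitude and its variance are at most $8/(K\lambda_i)$. Pairwise independence gives
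$$\mathbb E\|U^\top ET\|_F^2\le\frac{8t}K,\qquad\mathbb E\big(\operatorname{tr}T^\top ET\big)^2=\mathbb E\|T^\top ET\|_F^2\le\frac{12t^2}{Kk}.$$

The summands $E_{ii}U_i^\top U_i$ have norm at most $8/K$, and their total variance is at most $(16/K)I$. Under full independence, the matrix Bernstein inequality [Tro12] gives
$$\Pr\big[\|U^\top EU\|\ge x\big]\le2n\exp\Big(-\frac{Kx^2}{32+16x/3}\Big).$$
Take $r=\lceil\log_2n\rceil\le K$. Integrating the tail gives $\mathbb E\operatorname{tr}(U^\top EU)^{2r}\le O(r/K)^r$. This trace moment is unchanged under $2r$-wise independence.

By Markov's inequality and $t\le16\|AP\|_F^2$, with probability $0.99$ the expression (6) is $O(\sqrt{r/K})\|AP\|_F^2$ for every admissible $P$. A large constant in $K$ completes the proof. ∎

*Proof of Theorem 3.1.* We have $\mathbb ED_{ii}^2=O(\log n)$. So with probability $0.98$, $\|DU\|_F^2=O(k\log n)$ and $\|DT\|_F^2=O(t\log n)$. Fact 1.7 then gives, with high probability and for all $i$,
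$$\|(\hat h_i-A_iG)M\|^2\le u_i\cdot O\Big(\frac{k\log n}{b_1}\Big),\qquad\|\hat T_i-T_i\|^2\le u_i\cdot O\Big(\frac{t\log n}{b_2}\Big).\tag{7}$$

*The sample.* Put $\mu_i=K(\lambda_i+1/n)$. Both $b_1$ and $b_2$ exceed a large multiple of $Kk\log n$. Hence (7) and the triangle inequality give $|\sqrt{\hat\mu_i}-\sqrt{\mu_i}|\le\frac12\sqrt{u_i}$. It follows that $\hat\mu_i/\mu_i\in[4/9,4]$ for $i\in J$, and that
$$J^-:=\{i:u_i\le\mu_i/4\}\ \subseteq\ J\ \subseteq\ J^+:=\{i:u_i\le4\mu_i\}.$$
Since $\mathbb E|J^+|=O(Kk)$, we have $|J|\le m$ with probability $0.99$.

Because $\mu_i/4\ge1/N$, the inclusion probabilities of both $J^-$ and $J^+$ lie between $\min\{1,\mu_i/8\}$ and $\min\{1,4\mu_i\}$. So Lemma 3.2 applies to both sets. On $J$, the value $w_i^2$ is within a constant factor of both inverse probabilities. All terms are nonnegative, so with probability $0.98$,
$$\sum_{i\in J}w_i^2\|A_iP\|^2=\Theta(\|AP\|_F^2)\quad\text{for every admissible }P.\tag{8}$$

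*The error in one row.* The vector $\hat h_i-A_iG$ lies in the row span of $AG$. It therefore equals $yAG$ for some $y$ with $y^\top$ in the column span of $U$. Then
$$\|y\|^2\le\tfrac32\|yU\|^2=\tfrac32\|(\hat h_i-A_iG)M\|^2 .$$
By (5), for every admissible $P$,
$$\|(B_i-w_iA_i)P\|\le w_i\big(5\|y\|\,\|AP\|_F+\|\hat T_i-T_i\|\big).$$
For $i\in J$ we have $w_i^2u_i\le1$. Substituting (7) and the values of $b_1$ and $b_2$ proves (4).

Finally, (4) bounds the Frobenius norm of the total projected error by $2\beta\|AP\|_F$. For small $c_0$, this and (8) give (3). The failure probabilities sum to less than $1/10$. ∎

## 4 Applications

### 4.1 Row Subset Selection

**Theorem 4.1.** *Let $\rho\ge C\min\{k,1/\epsilon\}$ for a sufficiently large constant $C$. There is a one-pass turnstile algorithm that, with probability $9/10$, outputs at most $k$ $\epsilon$-noisy rows with ratio $\rho$, together with their indices. It uses $\tilde O\big((dk+k^3/\epsilon^2)(1+\frac1{\epsilon^2\rho})\big)$ bits.*

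*Proof.* Set
$$\eta=\epsilon/3,\qquad\rho'=\rho/C_0^2,\qquad\theta=\min\{1,\eta^2\rho'\},\qquad\beta=\min\Big\{c_0,\sqrt{\theta/(24C_0)}\Big\}.$$
Compute $B$ by Theorem 3.1, which takes the stated space. By (3), $\Delta_A/C_0\le\Delta_B\le C_0\Delta_A$.

For large $C$, Lemma 2.4 applies to $B$. It returns distinct indices $s_j\in J$ and vectors $r_j$. We output these indices and the vectors $r_j/w_{s_j}$. Rescaling changes no projector, so the final projector satisfies
$$\|AP\|_F^2\le C_0\rho'\Delta_B\le\rho\Delta_A .$$

It remains to check the noise relative to $A$. Fix a step, with index $s$, vector $r$ and preceding projector $P$. By (4), (3) and (2),
$$\|(B_s-w_sA_s)P\|\le\frac{2\beta\eta\sqrt{C_0}}{\sqrt m}\max\Big\{\|BP\|_F,\frac{\sqrt{\Delta_B}}\eta\Big\}\le2\beta\eta\sqrt{\frac{6C_0}\theta}\,\|B_sP\|\le\eta\|B_sP\| .$$
Also $\|r-B_sP\|\le\eta\|B_sP\|$. Together these give
$$\|r/w_s-A_sP\|\le\frac{2\eta}{1-\eta}\|A_sP\|\le\epsilon\|A_sP\| .\qquad∎$$

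If exactly $k$ indices are wanted, store the first $k$ rows of $A$ as well, and pad the output with the exact residuals of unused ones.

### 4.2 Subspace Approximation and Projective Clustering

**Theorem 4.2.** *Let $p\ge1$, and let $H_1,\dots,H_s$ be subspaces of dimension at most $k$. There are subspaces $Z_1,\dots,Z_s$, each spanned by at most $k$ $\epsilon$-noisy rows of $A$, such that*
$$\Big(\sum_i\min_a\operatorname{dist}(A_i,Z_a)^p\Big)^{1/p}\le2^{1/4}\epsilon^{-\max\{1/2,\,1-1/p\}}\Big(\sum_i\min_a\operatorname{dist}(A_i,H_a)^p\Big)^{1/p}.$$

*Proof.* Assign each row to a nearest $H_a$ and treat the classes separately. This reduces the claim to $s=1$.

Apply Theorem 2.3 with $\omega_i=z_i^{p-2}$ when $z_i>0$, and $\omega_i=0$ otherwise. Rows with $z_i=0$ have $e_i=0$ and can be ignored. Draw $i$ with probability proportional to $z_i^p$, and put $\xi=e_i/z_i$. Then $\xi\le1/\epsilon$ and $\mathbb E\xi^2\le\sqrt2/\epsilon$. The approximation factor is $(\mathbb E\xi^p)^{1/p}$.

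For $p\le2$ this is at most $(\mathbb E\xi^2)^{1/2}\le2^{1/4}\epsilon^{-1/2}$. For $p\ge2$, use $\mathbb E\xi^p\le\epsilon^{2-p}\,\mathbb E\xi^2\le\sqrt2\,\epsilon^{1-p}$. ∎

## 5 Lower Bounds

Let $Z$ be the span of some $\epsilon$-noisy rows. We use only two consequences of Definition 1.1. First, $\dim Z$ is at most the number of nonzero selected rows. Second,
$$\operatorname{dist}(A_s,Z)\le\epsilon\|A_s\|\quad\text{for every selected index }s.\tag{9}$$
The lower bounds therefore hold even if noise is measured against the full norm of a row.

### 5.1 Approximation Ratio

The first instance is a flattened simplex, in the spirit of the examples for true rows in [DRVW06]. Its dimension and thickness are matched to the noise.

**Theorem 5.1.** *For all $k$ and $\epsilon$ there is a matrix on which any $k$ or fewer $\epsilon$-noisy rows have $\ell_p$ cost at least $\frac12\min\{k+1,\frac1{5\epsilon}\}^{1-1/p}$ times the optimum.*

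*Proof.* Let $b=\min\{k,\lfloor\frac1{5\epsilon}\rfloor\}$ and $\nu=b+1$. Let $A^0$ be the symmetric $\nu\times\nu$ matrix with eigenvalue $\nu^{-1/2}$ on the all-ones vector and eigenvalue $1$ on its orthogonal complement. Let
$$A=A^0\oplus5\sqrt k\,I_{k-b}\in\mathbb R^{(k+1)\times(k+1)} .$$
The hyperplane orthogonal to $(\mathbf 1_\nu,0)$ is at distance $1/\nu$ from each of the first $\nu$ rows, and it contains the others. So the optimal cost is at most $\nu^{1/p-1}$. It suffices to show that some row is at distance at least $1/2$ from $Z$.

Suppose not. Choose a unit vector $v=(v^0,v^1)$ orthogonal to $Z$ and to all but one of the unselected rows. This is possible because there are at most $k$ linear constraints. Every entry of $Av^\top$ has magnitude below $1/2$. In particular, $\|v^1\|^2\le1/100$.

Put $y=A^0(v^0)^\top$. The rows of $A^0$ have norm at most $1$. By (9), all but at most one entry of $y$ have magnitude at most $\epsilon$. Thus $\|y\|_1\le\frac12+b\epsilon\le0.7$. Inverting $A^0$ gives
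$$\|v^0\|^2\le\|y\|^2+\Big(\sum_iy_i\Big)^2\le2\|y\|_1^2\le0.98 .$$
Hence $\|v\|<1$, a contradiction. ∎

Squaring the case $p=2$ completes Theorem 1.2. For $p<3/2$, a random instance gives a better bound.

**Theorem 5.2.** *For $k\ge C\epsilon^{-4/3}$ there is a matrix on which any $k$ or fewer $\epsilon$-noisy rows have $\ell_p$ cost $\Omega(\epsilon^{-1/3})$ times the optimum, for every $p\ge1$.*

*Proof.* Let $\gamma=L\epsilon^{2/3}$ for a large constant $L$. We may assume $\gamma\le1$, since otherwise the claim is trivial. Let $\Gamma$ be a $2k\times k$ matrix of independent $N(0,1/k)$ entries, and let $A=[\,\Gamma\mid\gamma I_{2k}\,]$. The optimal cost is at most $\gamma(2k)^{1/p}$. Except with probability $e^{-\Omega(k)}$, we have $\|A\|\le4$.

We use a theorem of Szarek [Sza91]. There are constants $c>0$ and $C_1\ge2$ such that, for $j\le k/2$, the $j$-th smallest singular value of a $k\times k$ matrix of independent $N(0,1/k)$ entries is at most $C_1j/k$, except with probability $C_1e^{-cj^2}$.

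Fix a set $S$ of $k$ rows and take $j=\lfloor\gamma k/C_1\rfloor$. Outside the exceptional event, there is a $j$-dimensional space $V$, determined by $\Gamma_S$, on which $\|\Gamma_Sx^\top\|\le\gamma\|x\|$. For a unit vector $x\in V$, extend $x$ by the entries of $-\Gamma_Sx^\top/\gamma$ on the coordinates indexed by $S$, and by zeros elsewhere. The extension is orthogonal to the rows of $A_S$ and has norm at most $\sqrt2$. Therefore, for $i\notin S$,
$$\operatorname{dist}(A_i,\operatorname{span}A_S)^2\ge\tfrac12\|\Gamma_i\Pi_V\|^2 .$$

Given $\Gamma_S$, the variables $k\|\Gamma_i\Pi_V\|^2$ are independent $\chi^2_j$ variables. More than half of them fall below $j/2$ with probability at most $2^ke^{-jk/32}$. Since $\gamma^2k\ge C$, we can take a union bound over the at most $4^k$ sets $S$. We obtain a matrix with $\|A\|\le4$ in which, for every $S$, at least $k/2$ rows have squared distance at least $c_1\gamma$ from $\operatorname{span}A_S$. Here $c_1>0$ is absolute.

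Now let $Z$ be a noisy span. Adding true rows only lowers its cost, so assume that its index set $S$ has size $k$. Let $\Pi_S$ project onto $\operatorname{span}A_S$. The singular values of $A_S$ are at least $\gamma$. By $\dim Z\le k$ and (9),
$$\|\Pi_S-\Pi_Z\|_F^2\le2\|\Pi_S(I-\Pi_Z)\|_F^2\le\frac{32\epsilon^2k}{\gamma^2}=\frac{32\gamma k}{L^3}.$$
Thus $\|A(\Pi_S-\Pi_Z)\|_F^2\le512\gamma k/L^3$. For large $L$, at most $k/4$ rows have $\|A_i(\Pi_S-\Pi_Z)\|^2>c_1\gamma/4$. So at least $k/4$ rows are at distance $\Omega(\sqrt\gamma)$ from $Z$. The approximation factor is $\Omega(\gamma^{-1/2})=\Omega(\epsilon^{-1/3})$. ∎

### 5.2 Turnstile Streams

The observation in [MRWZ20] that a late, large update forces a row into the output is the starting point of our last bound. We make $k$ such updates. They are large enough to force many of the updated rows into the output, and small enough that the permitted noise cannot hide what those rows held before.

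**Theorem 5.3.** *Let $\rho\ge1$ and $d\ge Ck\log n$. Any one-pass turnstile algorithm that outputs at most $k$ $\epsilon$-noisy rows with ratio $\rho$, with probability $2/3$, uses $\Omega\big(d\cdot\min\{n,k+\frac k{\epsilon^2\rho}\}\big)$ bits.*

*Proof.* Put $d'=d-k$. If $A$ consists of $[\,X\mid I_k\,]$ and zero rows, for a random sign matrix $X$, then $\Delta_A=0$ and a correct output determines $X$. This gives the standard bound $\Omega(dk)$ [CW09]. We may therefore assume that
$$b:=\Big\lfloor\min\Big\{\frac nk,\frac1{3600\,\epsilon^2\rho}\Big\}\Big\rfloor\ge1,$$
and prove the bound $\Omega(bkd')$. Note that this assumption forces $\epsilon\le1/60$.

*The instance.* Alice inserts a uniform matrix $X\in\{\pm1\}^{bk\times d'}$ into the first $bk$ rows and the first $d'$ columns. She sends the state of the algorithm to Bob. These rows form $k$ blocks of size $b$. For each block $j$, Bob independently picks a uniform row $i_j$ in it, and adds $\Lambda=\lceil4\sqrt{\rho bd'}\rceil$ to its entry in column $d'+j$.

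Call Bob's rows *heavy* and Alice's other rows *light*. Projecting onto the span $V$ of the last $k$ coordinates shows that $\Delta_A\le bkd'$.

For $d'=\Omega(k\log n)$ with a large enough constant, random sign matrices have the restricted isometry property [BDDW08]. In particular, with probability $0.99$, every set of at most $k$ rows of $X$ has smallest squared singular value at least $d'/2$. Assume that this holds and that the algorithm succeeds. Both happen with probability at least $0.6$.

*Many heavy rows are selected.* Let $f_1,\dots,f_k$ be the coordinate basis of $V$. Since $\|A_{i_j}-\Lambda f_j\|^2=d'$,
$$\Lambda^2\sum_j\operatorname{dist}(f_j,Z)^2\le2\rho bkd'+2kd'\le\Lambda^2k/4 .$$
Hence $\operatorname{tr}(\Pi_Z\Pi_V)\ge3k/4$.

Suppose that $h$ heavy and $q$ light rows are selected, and let $V'$ be the span of the latter. By (9) and the singular value bound, $\operatorname{tr}(\Pi_Z\Pi_{V'})\ge q-2\epsilon^2q$. Since $V\perp V'$,
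$$h+q\ge\dim Z\ge\tfrac34k+q-2\epsilon^2k .$$
So $h\ge k/2$.

*Selected heavy rows are partly revealed.* A heavy row has norm at most $6\sqrt{\rho bd'}$. If it is selected, then by (9) its first $d'$ coordinates are within $\sqrt{d'}/10$ of $Z'$, the projection of $Z$ onto those coordinates.

Let $\mathcal L$ be the set of sign vectors that are this close to $Z'$. The ball of radius $\sqrt{d'}$ in $Z'$ has a $\sqrt{d'}/10$-net of size at most $30^k$. A sign vector within $\sqrt{d'}/5$ of a net point disagrees with that point's signs in at most $d'/25$ places. The binary entropy of $1/25$ is below $1/4$, so
$$|\mathcal L|\le30^k\,2^{d'/4}\le2^{d'/2}.$$

*Counting information.* Choose a block $j$ uniformly. Then $X_{i_j}\in\mathcal L$ with probability at least $0.3$. Condition on the message, the algorithm's coins, Bob's indices and $j$. These determine $\mathcal L$, so the conditional entropy of $X_{i_j}$ is at most $1+0.85d'$.

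Bob's indices and $j$ are independent of $X$, the message and the coins. This conditional entropy is therefore the average, over all $bk$ rows, of the entropy of a row given the message and the coins. If the message has $s$ bits, subadditivity shows that the average is at least $d'-s/(bk)$. We conclude that $s\ge bk(0.15d'-1)=\Omega(bkd')$. ∎

The proof also applies with $\epsilon=0$. Returning true rows thus takes $\Omega(nd)$ bits for every polynomial ratio.

## References

- [AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
- [BDDW08] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
- [CCF04] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 2004.
- [CEMMP15] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC 2015.
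- [CK24] A. Cortinovis, D. Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv, 2024.
- [CMM17] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA 2017.
- [CW09] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.
- [DPW13] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.
- [DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- [DV07] A. Deshpande, K. Varadarajan. Sampling-based dimension reduction for subspace approximation. STOC 2007.
- [EKN26] E. Epperly, D. Kressner, Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.
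- [GS12] V. Guruswami, A. Sinop. Optimal column-based low-rank matrix reconstruction. SODA 2012.
- [MO24] A. Munteanu, S. Omlor. Turnstile $\ell_p$ leverage score sampling with applications. ICML 2024.
- [MRWZ20] S. Mahabadi, I. Razenshteyn, D. Woodruff, S. Zhou. Non-adaptive adaptive sampling on turnstile streams. STOC 2020. arXiv:2004.10969.
- [Osi23] A. Osinsky. Close to optimal column approximations with a single SVD. arXiv, 2023.
- [SV12] N. Shyamalkumar, K. Varadarajan. Efficient subspace approximation algorithms. *Discrete & Computational Geometry*, 2012.
- [Sza91] S. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 1991.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
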